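\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
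\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Bayesian inference of covariate-parameter relationships\\ from few observations per individual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a population model, the $d_p$ parameters of an ordinary differential equation depend on $d$ covariates through an unknown map. Lie proved posterior contraction and a Bernstein--von Mises theorem for this map when the equation is linear and diagonalisable and each of $N$ individuals is observed $d_o\geq d_p$ times, and asked whether fewer observations suffice. We prove both results for every $d_o\geq 1$, also for non-diagonalisable and nonlinear equations, and for every Sobolev smoothness $\alpha>d/2$. If $d_o<d_p$, the observation times must vary between individuals, and we determine by how much. When they vary in windows of width $h$, the effective sample size is $n=Nh^{2(\lceil d_p/d_o\rceil-1)}$ and the minimax rate is $n^{-\alpha/(2\alpha+d)}$. We construct a prior whose posterior attains this rate and satisfies an infinite-dimensional Bernstein--von Mises theorem whenever $n\to\infty$. The usual rescaled Gaussian priors are inconsistent in part of this range. We verify our hypotheses for a two-compartment model from pharmacokinetics.
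\end{abstract}

\section{Introduction}

In population modelling, all individuals share one ordinary differential equation initial value problem (ODE-IVP), but each has their own parameter vector. A standard example from pharmacokinetics is the two-compartment model
\begin{equation}\label{eq:two}
V_1\dot s_1=Q(s_2-s_1)-CL\,s_1,\qquad V_2\dot s_2=Q(s_1-s_2),\qquad s(0)=(\kappa/V_1,0).
\end{equation}
Here $\kappa$ is a known dose, and the $d_p=4$ parameters are a clearance $CL$, a flow rate $Q$ and two volumes $V_1,V_2$. Only the concentration $s_1$ can be measured, and each measurement costs a blood sample. To choose a dose for a new patient, one predicts the parameters from a vector of $d$ covariates, such as age and weight. The function used for this is called the covariate-to-parameter map (CPM).

Lie \cite{Lie} analysed nonparametric Bayesian inference of the CPM from $N$ individuals who are all observed at the same $d_o$ times. For linear ODE-IVPs that are diagonalisable over $\R$, and for rescaled Gaussian priors of smoothness $\alpha$, the main results \cite[Theorems 4.2 and 4.6]{Lie} are posterior contraction at the rate $N^{-\alpha/(2\alpha+d)}$ and a Bernstein--von Mises (BvM) theorem for linear functionals. Both need $d_o\geq d_p$. Since some patients can give only one sample, \cite[Section 6]{Lie} asks whether $d_o$ can be lowered. It also asks about more general equations.

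If everyone is observed at the same $d_o<d_p$ times, then the CPM is not identifiable. The times must therefore differ between individuals. In clinical studies they usually do, but only within sampling windows, which can be narrow \cite{JWK}. The goal of this paper is to find out what can be inferred from $d_o<d_p$ samples taken in windows of width $h$. We show that the answer is governed by the effective sample size
\begin{equation}\label{eq:n}
n=Nh^{2K},\qquad K=\lceil d_p/d_o\rceil-1 .
\end{equation}
For \eqref{eq:two} with one sample per patient, for example, consistent inference is possible exactly when $hN^{1/6}\to\infty$.

\paragraph{Outline}
Section~\ref{sec:ode} treats identifiability and constructs coordinates on the parameter space that are adapted to the windows. Section~\ref{sec:forward} shows that the forward operator is triangular in these coordinates. Section~\ref{sec:bayes} contains the analysis of the posterior, the main result (Theorem~\ref{thm:main}) and its converses. Section~\ref{sec:app} gives examples, and Section~\ref{sec:concl} concludes. The standard tools that we use are stated in Appendix~\ref{sec:aux}.

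\paragraph{Contributions}
Theorem~\ref{thm:main} improves the main results of \cite{Lie} in three ways.
\begin{enumerate}
\item For the priors of \cite{Lie}, it covers every $d_o\geq1$ and every fixed distribution of observation times that identifies the parameter. The equation need not be linear or diagonalisable, and the covariate law is arbitrary.
\item For shrinking windows, it gives contraction at the rate $n^{-\alpha/(2\alpha+d)}$ and a BvM theorem at the scale $n^{-1/2}$, however slowly $n$ diverges. No estimator has a better rate, even if the times are chosen adaptively within the windows (Theorem~\ref{thm:lower}). A new prior is needed for this, because those of \cite{Lie} can be inconsistent (Proposition~\ref{prop:fail}).
\item The BvM theorem holds for every $\alpha>d/2$, which is the whole range in which Mat\'ern priors define random functions. For such priors, the conditions of \cite[Theorem 4.6]{Lie} force $\alpha>(3+\sqrt7)d/2\approx 2.82\,d$. If the covariates have a bounded density, we also obtain a BvM theorem for the entire CPM, in $H^{-r}$ for every $r>d/2$.
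\end{enumerate}
The second item is the main contribution. The usual route, contraction of the regression function followed by a stability estimate, gives only $h^{-K}N^{-\alpha/(2\alpha+d)}$ here. This is too large by the factor $h^{-Kd/(2\alpha+d)}$ and need not tend to zero. We split the parameter into $K+1$ blocks with effective sample sizes $N,Nh^2,\dots,Nh^{2K}$, and show by induction that each marginal posterior contracts at its own rate.

Two of our hypotheses do not appear in \cite{Lie}: injectivity of the parametrisation, and some regularity of the functional in the BvM theorem. Remark~\ref{rem:inj} and Proposition~\ref{prop:psi} show that neither can be omitted, even in the setting of that paper.

\subsection{Related work}

The closest work is \cite{Lie}, from which we take the statistical problem and the idea of deducing stability from a count of zeros of exponential sums. It rests on the theory of rescaled Gaussian priors in \cite{MNP,Nickl}. Later work on nonlinear inverse problems includes the coverage results of \cite{BP} and the function-space BvM theorems of \cite{GW}, the latter for smoothness above $2d$. In all of these the forward operator is fixed, whereas ours degenerates at several scales as $N$ grows. Nonparametric covariate models are tested in \cite{HWRH}, and \cite{NDS} proves posterior contraction in a sparse nonlinear mixed-effects model.

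Sampling windows have been studied for parametric population models, by simulation and by numerical optimisation \cite{JWK,OA}. The observation that Taylor expansion in time produces a geometric hierarchy of sensitivities comes from the literature on sloppy models \cite{TMS}. For penalised least squares in additive models, \cite{GM} shows that different components can be estimated at different rates. We are not aware of earlier minimax rates or posterior limit theorems for CPMs under shrinking windows.

Our proofs use the testing approach to contraction \cite{GV} and the approach to BvM theorems by shifting the parameter \cite{CR,MNP}; see \cite{Rosa} for an alternative to the latter. The use of weak norms for infinite-dimensional limits is due to \cite{CN}. We transfer exponential bounds for a fixed parameter to the posterior, a device related to remote contiguity \cite{Kleijn}. The bias in Proposition~\ref{prop:psi} is of the type found for linear problems in \cite{KVZ}.

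\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $|\cdot|$ for Euclidean and operator norms. The covariate space $\cX\subset\R^d$ is the closure of a bounded smooth domain. The covariate law $\mu$ is any probability measure on $\cX$, and $\ang{\cdot,\cdot}_\mu$ and $\norm{\cdot}_\mu$ refer to $L^2(\mu)$. Sobolev spaces $H^r$ of vector-valued functions on $\cX$ are taken with respect to Lebesgue measure, and $H^{-r}$ is the dual of $H^r$. For $r>d/2$, the space $H^r$ embeds compactly in $C(\cX)$ and is an algebra, and composition with a smooth function maps its bounded sets to bounded sets \cite{RS}.

Throughout, $\alpha>d/2$ is fixed, and
\[
\delta(n)=n^{-\alpha/(2\alpha+d)},\qquad m(n)=n\delta(n)^2=n^{d/(2\alpha+d)}=\delta(n)^{-d/\alpha}.
\]
Positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, may change from line to line but do not depend on $N$ or $h$.

\section{Properties of solutions to ODE-IVPs}\label{sec:ode}

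Consider an ODE-IVP $\dot s=b(s,p)$, $s(0)=s_0(p)$, with parameter $p\in\R^{d_p}$. Let $\cT$ be a compact interval on which the solution exists and its first component $s_1(t,p)$ is positive, for every $p$. As in \cite{Lie}, observations are made on the logarithmic scale, so we put $g=\log s_1$. For $T\in\cT^{d_o}$, put $\bg(T,p)=(g(T_j,p))_{j\in[d_o]}$. By a \emph{variation} we mean one of the functions
\[
s_1(\cdot,p)-s_1(\cdot,q)\quad(p\neq q),\qquad \ang{\nabla_ps_1(\cdot,p),a}\quad(a\neq0).
\]
Our basic assumption says that the full noiseless curve determines $p$, globally and to first order.

\begin{assumption}\label{as:id}
The functions $g$, $\nabla_pg$ and $\nabla^2_pg$ are continuous on $\cT\times\R^{d_p}$, and no variation vanishes identically on $\cT$.
\end{assumption}

\begin{remark}\label{rem:inj}
The condition on variations follows from the conclusion of \cite[Lemma 2.6]{Lie}, on which the main results of that paper depend. It does not follow from the hypotheses of that lemma, which give only local injectivity. Indeed, the equation $\dot s=-\exp(e^{p_1}\sin p_2)s$ with $s(0)=\exp(e^{p_1}\cos p_2)$ satisfies those hypotheses, but $p$ and $p+(0,2\pi)$ give the same solution. Injectivity must therefore be assumed. We verify it for \eqref{eq:two} in Section~\ref{sec:app}.
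\end{remark}

\begin{definition}
The model has \emph{order} $\mathfrak d$ if there are monic real polynomials $Q_p$ of degree $\mathfrak d$, continuous in $p$, with $Q_p(\partial_t)s_1(\cdot,p)=0$. It has \emph{real order} $\mathfrak d$ if, in addition, each $Q_p$ has only real roots.
\end{definition}

By the Cayley--Hamilton theorem, a linear system $\dot s=A(p)s$ in $\R^{\mathfrak d}$ with continuous $A$ has order $\mathfrak d$, whether or not $A(p)$ is diagonalisable. The models in the main results of \cite{Lie} have real order $\mathfrak d$ and $d_p=2\mathfrak d$.

\begin{lemma}\label{lem:zeros}
Suppose that Assumption~\ref{as:id} holds and that the model has order $\mathfrak d$. Then no variation has a zero of multiplicity $2\mathfrak d$ or more. If the order is real, every variation has at most $2\mathfrak d-1$ zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
The difference $s_1(\cdot,p)-s_1(\cdot,q)$ is annihilated by $(Q_pQ_q)(\partial_t)$. Take $q=p+\epsilon a$, divide by $\epsilon$ and let $\epsilon\to0$. This shows that $Q_p^2(\partial_t)$ annihilates $\ang{\nabla_ps_1(\cdot,p),a}$, in the sense of distributions and hence classically. So each variation is a nonzero solution of a linear equation of order $2\mathfrak d$, and uniqueness for the initial value problem gives the first claim.

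For real $\lambda$, the operator $\partial_t-\lambda=e^{\lambda t}\partial_te^{-\lambda t}$ lowers the number of zeros by at most one, by Rolle's theorem. A nonzero function in its kernel has no zeros. By induction, a nonzero function annihilated by a product of $l$ such operators has at most $l-1$ zeros.
\end{proof}

A \emph{time design} is a probability measure $\nu$ on $\cT^{d_o}$; the designs of \cite{Lie} are point masses. Let $S(\nu)\subset\cT$ be the union of the supports of the marginals of $\nu$. We call $\nu$ \emph{identifying} if no variation vanishes identically on $S(\nu)$.

\begin{lemma}\label{lem:design}
Suppose that Assumption~\ref{as:id} holds.
\begin{enumerate}[(i)]
\item If the model has real order $\mathfrak d$ and $\#S(\nu)\geq2\mathfrak d$, then $\nu$ is identifying.
\item If each $s_1(\cdot,p)$ is real analytic near $\cT$ and $S(\nu)$ is infinite, then $\nu$ is identifying.
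\item If $\#S(\nu)<d_p$, then there are $p\neq q$ with $\bg(\cdot,p)=\bg(\cdot,q)$ $\nu$-almost surely.
\item If $\nu$ is identifying, then for every $M$ there is $c_M>0$ such that
\[
\int|\bg(T,p)-\bg(T,q)|^2\,\nu(\rd T)\geq c_M|p-q|^2\qquad\text{for }|p|,|q|\leq M.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:zeros}. In (ii), we understand analyticity to include that of the components of $\nabla_ps_1(\cdot,p)$, so that all variations are analytic, and the claim is the identity theorem. For (iii), a continuous map from $\R^{d_p}$ to a Euclidean space of lower dimension is not injective, by invariance of domain.

If (iv) fails, there are $p_i\neq q_i$ for which the integral is $o(|p_i-q_i|^2)$. We may assume that $p_i\to p$, $q_i\to q$ and $(p_i-q_i)/|p_i-q_i|\to a$. If $p\neq q$, then $g(\cdot,p)=g(\cdot,q)$ on $S(\nu)$. If $p=q$, then $\ang{\nabla_pg(\cdot,p),a}=0$ on $S(\nu)$. In both cases a variation vanishes on $S(\nu)$.
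\end{proof}

The analyticity required in (ii) holds for every linear system with $C^1$ coefficients $A(p),s_0(p)$, and for every nonlinear system with real analytic $b$ and $s_0$. For these, one observation at a continuously distributed time is an identifying design. If a design is not identifying, then either two parameters cannot be distinguished, or the Fisher information is singular somewhere.

We now turn to windows. Let $d_o<d_p$, and let $K\geq1$ be as in \eqref{eq:n}. Fix distinct times $t_1,\dots,t_{d_o}\in\cT$ smaller than $\max\cT$. The index set
\[
\cJ=\{(j,k):j\in[d_o],\ 0\leq k<K\}\cup\{(j,K):j\in[d_p-Kd_o]\}
\]
has $d_p$ elements. Define $\cE:\R^{d_p}\to\R^{\cJ}$ by $\cE(p)=(\partial_t^kg(t_j,p))_{(j,k)\in\cJ}$.

\begin{assumption}\label{as:herm}
The function $g$ is $C^\infty$, and $\cE$ is injective with everywhere invertible Jacobian.
\end{assumption}

\begin{lemma}\label{lem:herm}
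Suppose that Assumption~\ref{as:id} holds, that $g$ is $C^\infty$, and that the model has order $\mathfrak d$ with $d_p=2\mathfrak d$. If the order is real, or if $d_o=1$, then Assumption~\ref{as:herm} holds for every choice of the $t_j$.
\end{lemma}

\begin{proof}
Suppose that $\cE(p)=\cE(q)$ with $p\neq q$, or that $D\cE(p)a=0$ with $a\neq0$. Since $s_1=e^g$, the corresponding variation has zeros of total multiplicity at least $\#\cJ=2\mathfrak d$ at the points $t_j$. This contradicts Lemma~\ref{lem:zeros}.
\end{proof}

Let $\rho$ be a probability measure on $[0,1]$ with at least $K+1$ support points. It will describe the position of an observation time in its window. Let $L_0,\dots,L_K$ be the orthonormal polynomials of $\rho$, and define
\begin{equation}\label{eq:Phi}
\Phi_h(p)=\Big(h^{-k}\int g(t_j+hy,p)L_k(y)\,\rho(\rd y)\Big)_{(j,k)\in\cJ}.
\end{equation}
Fix any $R>0$ and put $\cK=\{p:|p|\leq R\}$. The next lemma shows that $\Phi_h$ is a coordinate system near $\cK$ that does not degenerate as $h\to0$.

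\begin{lemma}\label{lem:chart}
Under Assumption~\ref{as:herm}, there are $h_0\in(0,1]$ and $c>0$ with the following properties. The map $(h,p)\mapsto\Phi_h(p)$ extends smoothly to $[0,h_0]\times\R^{d_p}$. For $h\leq h_0$,
\begin{equation}\label{eq:bilip}
|\Phi_h(p)-\Phi_h(q)|\geq c|p-q|\qquad\text{for }|p|,|q|\leq R+2 .
\end{equation}
There are smooth maps $\Xi_h:\R^{\cJ}\to\R^{d_p}$ with $\Xi_h\circ\Phi_h=\mathrm{id}$ on $\cK$, whose derivatives of each order, including order zero, are bounded uniformly in $h\leq h_0$.
\end{lemma}

\begin{proof}
Taylor's formula with integral remainder gives
\begin{equation}\label{eq:taylor}
g(t_j+hy,p)=\sum_{l<k}\frac{(hy)^l}{l!}\partial_t^lg(t_j,p)+h^kR_{jk}(h,y,p),
\end{equation}
where $R_{jk}$ is smooth up to $h=0$ and $R_{jk}(0,y,p)=y^k\partial_t^kg(t_j,p)/k!$. As $L_k$ is orthogonal to polynomials of lower degree, $\Phi_h(p)_{jk}=\int R_{jk}L_k\,\rd\rho$. This is the smooth extension. Since $\int y^kL_k\,\rd\rho\neq0$, the map $\Phi_0$ is $\cE$ followed by an invertible diagonal matrix.

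The compactness argument of Lemma~\ref{lem:design}(iv) gives \eqref{eq:bilip} for $h=0$. On the ball of radius $R+2$, the Lipschitz constant of $\Phi_h-\Phi_0$ is $O(h)$, so \eqref{eq:bilip} persists for small $h$. Hence $\Phi_h$ is a diffeomorphism of the open ball onto an open set, and the derivatives of its inverse are bounded uniformly in $h$. Take a smooth function $\zeta$ that equals $1$ on $\cK$ and vanishes for $|p|\geq R+1$. Put $\Xi_h(\Phi_h(p))=\zeta(p)p$ for $|p|<R+2$, and $\Xi_h=0$ elsewhere.
\end{proof}

\section{Forward operator for random time and covariate design}\label{sec:forward}

We treat fixed designs and windows together, by isolating a structure that they share. Let $K\geq0$ and $h\in(0,1]$. Split vectors $u\in\R^{d_p}$ into blocks $u_0,\dots,u_K$, and write $u_{\leq k}=(u_0,\dots,u_k)$, and similarly $u_{<k}$ and $u_{\geq k}$. Let $\tau$ be a random vector, and let $z^*\in C(\cX,\R^{d_p})$. We consider forward operators $z\mapsto G(\cdot,z(\cdot))$ with
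\[
G(\tau,u)=\sum_{k=0}^Kh^kF_k(\tau,u)\in\R^{d_o}.
\]

\begin{definition}\label{def:tri}
The function $G$ is \emph{triangular} at $z^*$ if the following conditions hold.
\begin{enumerate}[(F1)]
\item $F_k$ depends on $u$ only through $u_{\leq k}$, and $\E\ang{F_k(\tau,u),F_l(\tau,u')}=0$ for $k\neq l$ and all $u,u'$.
\item $F_k$ is $C^2$ in $u$, and it is bounded together with its first two $u$-derivatives. If $K=0$, these bounds are only required for $u$ in bounded sets.
\item For every $M$ there is $c_M>0$ such that, for all $k$, all $x\in\cX$ and all $u$ with $|u_k|\leq M$,
\[
\E|F_k(\tau,u)-F_k(\tau,z^*(x))|^2\geq c_M|u_k-z_k^*(x)|^2 .
\]
\end{enumerate}
We allow $h$, $F_k$ and $z^*$ to depend on $N$, provided that the constants do not.
\end{definition}

Under Assumption~\ref{as:id}, let $\tau=T\sim\nu$ for an identifying design $\nu$. By Lemma~\ref{lem:design}(iv), $G=\bg$ is then triangular at every $z^*$, with $K=0$ and $h=1$.

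For windows, let $\tau$ have a fixed law on $[0,1]^{d_o}$ with all marginals equal to $\rho$, and put
\begin{equation}\label{eq:window}
T_j=t_j+h\tau_j,\qquad j\in[d_o].
\end{equation}
The block $u_k$ of $u\in\R^{\cJ}$ consists of the coordinates $u_{jk}$ with $(j,k)\in\cJ$.

\begin{proposition}\label{prop:tri}
Suppose that Assumption~\ref{as:herm} holds and that $0<h\leq h_0$. There is a function $G$ that is triangular at every $z^*$ with values in $\Phi_h(\cK)$, with constants independent of $h$ and $z^*$, such that
\begin{equation}\label{eq:agree}
G(\tau,\Phi_h(p))=\bg(T,p)\qquad\text{for }p\in\cK.
\end{equation}
\end{proposition}

\begin{proof}
With $R_{jK}$ from \eqref{eq:taylor}, put
\[
E_j(h,y,p)=R_{jK}(h,y,p)-\sum_{k:(j,k)\in\cJ}L_k(y)\int R_{jK}(h,\cdot,p)L_k\,\rd\rho .
\]
This function is smooth, and it is orthogonal in $L^2(\rho)$ to each $L_k$ with $(j,k)\in\cJ$. The span of these $L_k$ contains all polynomials of degree less than $K$. So \eqref{eq:Phi} and \eqref{eq:taylor} give
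\[
g(t_j+hy,p)=\sum_{k:(j,k)\in\cJ}h^k\Phi_h(p)_{jk}L_k(y)+h^KE_j(h,y,p).
\]
Let $R'$ bound all coordinates of $\Phi_h$ on $\cK$ for $h\leq h_0$. Let $\chi:\R\to\R$ be smooth and nondecreasing, with compactly supported derivative, and equal to the identity on $[-R'-1,R'+1]$. Define the $j$-th component of $F_k$ by
\[
F_k(\tau,u)_j=\mathbf 1_{\{(j,k)\in\cJ\}}\,L_k(\tau_j)\chi(u_{jk})+\mathbf 1_{\{k=K\}}\,E_j(h,\tau_j,\Xi_h(u)).
\]
Then \eqref{eq:agree} and (F1) hold by construction, and (F2) follows from Lemma~\ref{lem:chart}. If $u'\in\Phi_h(\cK)$, orthogonality gives
\[
\E|F_k(\tau,u)-F_k(\tau,u')|^2\geq\sum_{j:(j,k)\in\cJ}|\chi(u_{jk})-u'_{jk}|^2\geq\min\{|u_k-u_k'|^2,1\},
\]
and (F3) follows.
\end{proof}

For a triangular $G$, let $\partial_l$ denote differentiation with respect to $u_l$. Define $d_o\times d_p$ matrices $J_k$ and $J$, and the normalised information matrix $\cI$, by
\[
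J_k(x,\tau)a=\sum_{l\leq k}h^{k-l}\partial_lF_k(\tau,z^*(x))a_l,\qquad J=\sum_kJ_k,\qquad \cI(x)=\E[J(x,\tau)^\top J(x,\tau)].
\]
Thus $D_uG(\tau,z^*(x))=J(x,\tau)\diag(h^k)$, where $\diag(h^k)$ multiplies block $k$ by $h^k$.

\begin{lemma}\label{lem:info}
We have $\cI=\sum_k\E[J_k^\top J_k]$. The eigenvalues of $\cI(x)$ are bounded away from zero, uniformly in $x$, and its blocks satisfy $|\cI_{kl}(x)|\leq Ch^{|k-l|}$.
\end{lemma}

\begin{proof}
Differentiating the orthogonality relation in (F1) gives the formula. Letting $u\to z^*(x)$ in (F3) gives $\E|D_uF_k(\tau,z^*(x))a|^2\geq c|a_k|^2$ for all $a$. Hence $\E|J_ka|^2\geq c|a_k|^2$, and we sum over $k$. Finally, $J_i$ contributes to $\cI_{kl}$ only if $i\geq\max\{k,l\}$, and then its contribution is $O(h^{2i-k-l})$.
\end{proof}

\section{The Bayesian inverse problem and properties of its solution}\label{sec:bayes}

The data $\cD$ are $N$ independent copies $(X^{(i)},T^{(i)},Y^{(i)})$ of $(X,T,Y)$, where
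\begin{equation}\label{eq:model}
Y=\bg(T,\theta_0(X))+\varepsilon .
\end{equation}
Here $X\sim\mu$, $T$ and $\varepsilon$ are independent, and $\varepsilon$ is standard normal in $\R^{d_o}$. Any other known noise level can be absorbed by rescaling $g$. We first analyse posteriors for triangular forward operators, and then return to \eqref{eq:model}.

\subsection{Posteriors for triangular forward operators}\label{sec:tri}

In this subsection, $Y=G(\tau,z^*(X))+\varepsilon$, where $G$ is triangular at $z^*$, and $\tau$ is observed and independent of $(X,\varepsilon)$. Put
\[
n_k=Nh^{2k},\qquad\delta_k=\delta(n_k),\qquad m_k=m(n_k),\qquad\eta_k=\sqrt{n_k}\,\delta_k^2=\sqrt{m_k}\,\delta_k=m_k/\sqrt{n_k},
\]
and assume that $n_K\to\infty$. Since $\alpha>d/2$,
\begin{equation}\label{eq:order}
\delta_0\leq\dots\leq\delta_K\to0,\qquad\eta_0\leq\dots\leq\eta_K\to0,\qquad hm_{k-1}\leq m_k\leq m_{k-1},\qquad m_K\to\infty .
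\end{equation}
The prior $\Pi$ is the law of $z=(m_k^{-1/2}w_k)_{k=0}^K$. The $w_k$ are independent centred Gaussian elements of $C(\cX)$ with fixed laws, whose reproducing kernel Hilbert spaces (RKHSs) $\cH_k$ embed continuously in $H^\alpha$. We assume that $\norm{z_k^*}_{\cH_k}\leq C$. Let
\[
U_k=\{f+f':\norm f_{\cH_k}\leq1,\ \norm{f'}_\infty\leq\delta_k\}.
\]
The following standard estimates are proved in Appendix~\ref{sec:aux}.

\begin{lemma}\label{lem:gauss}
There is a constant $C$ such that, for large $N$ and all $k$,
\begin{enumerate}[(a)]
\item $\Pi(\norm{z_k-z_k^*}_\infty\leq\delta_k)\geq e^{-Cm_k}$;
\item $U_k$ is covered by $e^{Cm_k}$ supremum norm balls of radius $2\delta_k$;
\item $\Pi(z_k\notin MU_k)\leq e^{-M^2m_k/8}$ for all $M\geq C$.
\end{enumerate}
\end{lemma}

Let $P_z$ be the law of the data under $z$, and let $P=P_{z^*}$. Let $\Q$ be the joint law of $(\cD,z)$ when $\cD\sim P$ and $z$ is drawn from the posterior. We regard $\varepsilon^{(i)}=Y^{(i)}-G(\tau^{(i)},z^*(X^{(i)}))$ as a function of the data. Write
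\[
v=z-z^*,\qquad z^{[k]}=(z^*_{<k},z_{\geq k}),
\]
so that $z^{[0]}=z$ and $z^{[K+1]}=z^*$. For a function $f(x,\tau,\varepsilon;u)$, write $f(z)=f(X,\tau,\varepsilon;z(X))$, and write $f_i(z)$ for its value at the $i$-th observation. The expectation $\E f(z)$ and the norm $\norm{f(z)}=(\E|f(z)|^2)^{1/2}$ are always computed under $P$ with $z$ held fixed. Put
\[
\G f(z)=N^{-1/2}\sum_{i=1}^N\big(f_i(z)-\E f(z)\big).
\]
Finally, let
\[
\Gamma_k(x,\tau;u)=\sum_{l\geq k}h^l\big(F_l(\tau,u)-F_l(\tau,z^*(x))\big),\qquad\Gamma=\Gamma_0 .
\]
The log-likelihood ratio $\ell(z)=\log(\rd P_z/\rd P)$ is the sum of $\ang{\varepsilon,\Gamma(z)}-\frac12|\Gamma(z)|^2$ over the sample.

We shall prove the following property by induction on $k$.
\begin{quote}
$(\mathrm H_k)$ There are constants $M,C$ and events $\Omega_k$ with $\Q(\Omega_k)\to1$, on which
\begin{equation}\label{eq:local}
z_k\in MU_k,\qquad\norm{v_k}_\mu\leq M\delta_k,\qquad N\norm{\Gamma(z^{[k]})}^2\leq M^2m_k,
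\end{equation}
and such that every event $A$ determined by $(\cD,z_{\geq k})$ satisfies
\begin{equation}\label{eq:transfer}
\Q(A\cap\Omega_k)\leq e^{Cm_k}\,(P\otimes\Pi)(A)^{1/2}.
\end{equation}
\end{quote}
Inequality \eqref{eq:transfer} allows us to treat $z_{\geq k}$ as independent of the data, at the cost of a factor $e^{Cm_k}$. This is much smaller than the cost $e^{Cm_0}$ for the full parameter. The next lemma uses it in place of a chaining argument.

We say that $f$ is \emph{$L$-Lipschitz} if $f=\ang{\varepsilon,a(x,\tau;u)}+b(x,\tau;u)$, where $a$ and $b$ are bounded for bounded $u$ and are $L$-Lipschitz in $u$. If $K=0$, we only require the Lipschitz bound on a ball that contains the values of $z^*$ and of all elements of $MU_0$.

\begin{lemma}\label{lem:equi}
Suppose that $(\mathrm H_l)$ holds for all $l<k$, where $1\leq k\leq K+1$. There is a constant $C$ such that, for every deterministic $L$-Lipschitz $f$,
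\[
\Q\big(|\G f(z)-\G f(z^{[k]})|>CL\eta_{k-1}\big)\to0 .
\]
Both $f$ and $L$ may depend on $N$.
\end{lemma}

\begin{proof}
Let $l<k$, and fix $z$ satisfying \eqref{eq:local} at level $l$. Then $\norm{v_l}_\infty\leq C$ and $\norm{v_l}_\mu\leq M\delta_l$. The variable $\zeta=f(z^{[l]})-f(z^{[l+1]})$ satisfies $|\zeta|\leq L(1+|\varepsilon|)|v_l(X)|$. Hence $\E|\zeta|^q\leq q!\,\delta_l^2(CL)^q$ for $q\geq2$. By Bernstein's inequality, for each $b>0$,
\[
|\G f(z^{[l]})-\G f(z^{[l+1]})|\leq CL\big(\delta_l\sqrt{bm_l}+bm_l/\sqrt N\big)\leq C_bL\eta_l,
\]
except with $P$-probability $2e^{-bm_l}$. The event that \eqref{eq:local} holds at level $l$ and this bound fails is determined by $(\cD,z_{\geq l})$. For large $b$, its $\Q$-probability tends to zero by \eqref{eq:transfer}. Now sum over $l<k$ and use \eqref{eq:order}.
\end{proof}

\begin{proposition}[Each block contracts at its own rate]\label{prop:H}
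Property $(\mathrm H_k)$ holds for $k=0,\dots,K$.
\end{proposition}

\begin{proof}
Assume $(\mathrm H_l)$ for all $l<k$. In this proof, `with high probability' means with $\Q$-probability tending to one. Put
\[
f=\ang{\varepsilon-(\Gamma-\Gamma_k),\Gamma_k}-\tfrac12|\Gamma_k|^2,\qquad\Lambda(z)=\sum_if_i(z).
\]
The function $\Gamma-\Gamma_k$ depends only on the blocks below $k$, and it vanishes at $z^{[k]}$. So $\ell-\Lambda$ does not depend on $z_{\geq k}$, and $\Lambda(z^{[k]})=\ell(z^{[k]})$. Given $(\cD,z_{<k})$, the posterior of $z_{\geq k}$ therefore has density $e^{\Lambda(z)}/\mathcal M$ with respect to its prior $\Pi_{\geq k}$, where
\[
\mathcal M=\int e^{\Lambda(z_{<k},z')}\,\Pi_{\geq k}(\rd z').
\]
By (F1), $\E f(z)=-\frac12\norm{\Gamma_k(z)}^2$. If $k\geq1$, then $f$ is $Ch^k$-Lipschitz by (F2).

\emph{Step 1: with high probability, $\Lambda(z)\leq\ell(z^{[k]})+Cm_k$.}
This is trivial for $k=0$. For $k\geq1$, Lemma~\ref{lem:equi} bounds the centred part of $\Lambda(z)-\Lambda(z^{[k]})$ by
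\begin{equation}\label{eq:fluct}
C\sqrt N\,h^k\eta_{k-1}\leq C\sqrt{n_k}\,\eta_k=Cm_k .
\end{equation}
It remains to compare the means. On $\bigcap_{l<k}\Omega_l$ we have, for each $l<k$,
\[
\sqrt N\norm{\Gamma_k(z^{[l]})-\Gamma_k(z^{[l+1]})}\lesssim\sqrt{n_k}\,\delta_l\leq h\sqrt{m_{k-1}} .
\]
By orthogonality and \eqref{eq:local}, we also have $\sqrt N\norm{\Gamma_k(z^{[k-1]})}\leq\sqrt N\norm{\Gamma(z^{[k-1]})}\lesssim\sqrt{m_{k-1}}$. So $\sqrt N\norm{\Gamma_k(z)}$ and $\sqrt N\norm{\Gamma_k(z^{[k]})}$ are both $O(\sqrt{m_{k-1}})$, and they differ by $O(h\sqrt{m_{k-1}})$. Their squares differ by $O(hm_{k-1})$, which is $O(m_k)$ by \eqref{eq:order}.

\emph{Step 2: with high probability, $\mathcal M\geq e^{-Cm_k}$.}
Let $\bar\Pi$ be $\Pi_{\geq k}$ conditioned on $\norm{z_l'-z_l^*}_\infty\leq\delta_l$ for all $l\geq k$, and put
\[
\bar f(x,\tau,\varepsilon;u)=\int f\big(x,\tau,\varepsilon;(u_{<k},z'(x))\big)\,\bar\Pi(\rd z').
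\]
Lemma~\ref{lem:gauss}(a) and Jensen's inequality give
\[
\log\mathcal M\geq-Cm_k+N\E\bar f(z)+\sqrt N\,\G\bar f(z).
\]
Suppose that $\norm{v_l}_\mu\lesssim\delta_l$ for all $l<k$. This holds on $\bigcap_{l<k}\Omega_l$, and also for $z=z^*$. Then (F1), (F2) and \eqref{eq:order} give, for $\bar\Pi$-almost every $z'$,
\begin{equation}\label{eq:KL}
\sqrt N\norm{\Gamma_k(z_{<k},z')}\lesssim\sum_{l\geq k}\sqrt{n_l}\,(\delta_0+\dots+\delta_l)\lesssim\sqrt{m_k}.
\end{equation}
Hence $N\E\bar f(z)\geq-Cm_k$ with high probability.

If $k\geq1$, then $\bar f$ is $Ch^k$-Lipschitz and $\bar f(z^{[k]})=\bar f(z^*)$. By Lemma~\ref{lem:equi} and \eqref{eq:fluct}, $\sqrt N|\G\bar f(z)-\G\bar f(z^*)|\leq Cm_k$ with high probability. For $k=0$ this difference is zero. Finally, by \eqref{eq:KL} at $z=z^*$ and the boundedness of $\Gamma_k$, the variance of $\sqrt N\,\G\bar f(z^*)$ is $O(m_k)$. Chebyshev's inequality completes this step.

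\emph{Step 3: removal of the lower blocks.}
Let $\Omega'$ be the event on which the bounds of Steps 1 and 2 hold. On $\Omega'$, the conditional density $e^{\Lambda}/\mathcal M$ is at most $\exp(C_1m_k+\ell(z^{[k]}))$ for a constant $C_1$. This bound does not involve $z_{<k}$. So every event $A$ determined by $(\cD,z_{\geq k})$ satisfies
\begin{equation}\label{eq:dom}
\Q(A\cap\Omega')\leq e^{C_1m_k}\iint\mathbf 1_A\,e^{\ell(z^{[k]})}\,\rd P\,\rd\Pi=e^{C_1m_k}\int P_{z^{[k]}}\big((\cD,z)\in A\big)\,\Pi(\rd z).
\end{equation}

\emph{Step 4: proof of \eqref{eq:local}.}
Let $\mathcal S=\{z:z_l\in M_1\sqrt{m_k/m_l}\,U_l\text{ for all }l\geq k\}$. By Lemma~\ref{lem:gauss}(c), $\Pi(\mathcal S^c)\leq(K+1)e^{-M_1^2m_k/8}$. Fix $M_1$ so large that \eqref{eq:dom} gives $\Q(z\notin\mathcal S)\to0$.

The functions $\Gamma(z^{[k]})$, $z\in\mathcal S$, are uniformly bounded. For $z,z'\in\mathcal S$, (F1) and (F2) give
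\[
|\Gamma(z^{[k]})-\Gamma(z'^{[k]})|\lesssim\sum_{l\geq k}h^l\norm{z_l-z_l'}_\infty .
\]
Note that $h^l\sqrt{m_k/m_l}\,\delta_l=\sqrt{m_k/N}$. By Lemma~\ref{lem:gauss}(b), $\mathcal S$ can therefore be divided into $e^{Cm_k}$ pieces, on each of which $\Gamma(z^{[k]})$ varies by at most $C\sqrt{m_k/N}$ in supremum norm.

The squared Hellinger distance between the laws of one observation under $z$ and $z'$ is $2\E[1-\exp(-|\Gamma(z)-\Gamma(z')|^2/8)]$. For uniformly bounded regression functions it is comparable to $\norm{\Gamma(z)-\Gamma(z')}^2$. In every piece that contains a point with $N\norm{\Gamma(z^{[k]})}^2>M_2^2m_k$, select one such point, and apply the test of Appendix~\ref{sec:aux} to $P$ and $P_{z^{[k]}}$. For large $M_2$, its alternative contains the laws corresponding to the whole piece. The union $B$ of the rejection regions then satisfies
\[
P(B)\leq e^{(C-cM_2^2)m_k},\qquad P_{z^{[k]}}(B^c)\leq2e^{-cM_2^2m_k}
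\]
for all $z\in\mathcal S$ with $N\norm{\Gamma(z^{[k]})}^2>M_2^2m_k$. By \eqref{eq:dom}, the set of such $z$ has $\Q$-probability at most
\[
1-\Q(\Omega')+P(B)+2e^{(C_1-cM_2^2)m_k},
\]
which tends to zero if $M_2$ is large. On $\mathcal S$, conditions (F1) and (F3) give $N\norm{\Gamma(z^{[k]})}^2\geq cn_k\norm{v_k}_\mu^2$. So \eqref{eq:local} holds with high probability for a suitable $M$.

\emph{Step 5: proof of \eqref{eq:transfer}.}
Let $\Omega_k$ be the intersection of $\Omega'$ with the event \eqref{eq:local}. If $z$ satisfies \eqref{eq:local}, then $|\Gamma(z^{[k]})|\leq C$, and so
\[
\int e^{2\ell(z^{[k]})}\,\rd P=\big(\E\exp|\Gamma(z^{[k]})|^2\big)^N\leq\exp\big(CN\norm{\Gamma(z^{[k]})}^2\big)\leq e^{Cm_k}.
\]
Apply \eqref{eq:dom} to the intersection of $A$ with the event \eqref{eq:local}, and use the Cauchy--Schwarz inequality.
\end{proof}

We next determine the shape of the posterior. Put $\tilde v=(\sqrt{n_k}\,v_k)_{k=0}^K$. By Lemma~\ref{lem:info} and \eqref{eq:order}, on $\bigcap_l\Omega_l$ we have
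\begin{equation}\label{eq:Iv}
\norm{(\cI\tilde v)_k}_\mu\lesssim\sum_lh^{|k-l|}\sqrt{m_l}\lesssim\sqrt{m_k}.
\end{equation}
For a bounded function $\phi:\cX\to\R^{d_p}$, let
\[
W(\phi)=N^{-1/2}\sum_i\ang{\varepsilon^{(i)},J(X^{(i)},\tau^{(i)})\phi(X^{(i)})}.
\]
This variable is centred, with variance $\ang{\cI\phi,\phi}_\mu$. If $\phi_k\in\cH_k$, let $\ang{z_k,\phi_k}_{\cH_k}$ denote the measurable linear extension of the inner product. Its law under $\Pi$ is $\cN(0,\norm{\phi_k}^2_{\cH_k}/m_k)$. Define
\[
Z(\phi)=\ang{\cI\tilde v,\phi}_\mu-W(\phi)+\sum_k\eta_k\ang{z_k,\phi_k}_{\cH_k},\qquad
\sigma^2(\phi)=\ang{\cI\phi,\phi}_\mu+\sum_k\delta_k^2\norm{\phi_k}_{\cH_k}^2 .
\]

\begin{proposition}\label{prop:normal}
Let $\phi$ be deterministic, possibly depending on $N$, with $\norm\phi_\infty\leq C$ and $\delta_k\norm{\phi_k}_{\cH_k}\leq C$ for all $k$. Then the bounded Lipschitz distance between the posterior law of $Z(\phi)$ and $\cN(0,\sigma^2(\phi))$ tends to zero in probability.
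\end{proposition}

\begin{proof}
Put $\varphi=(\phi_k/\sqrt{n_k})_k$ and fix $t\in\R$. Write $\Pi^{\cD}$ for the posterior, and let $q_t$ be the density of $A\mapsto\Pi^{\cD}(A+t\varphi)$ with respect to $\Pi^{\cD}$. By the Cameron--Martin formula,
\begin{equation}\label{eq:CM}
\log q_t(z)=\ell(z+t\varphi)-\ell(z)-t\sum_k\eta_k\ang{z_k,\phi_k}_{\cH_k}-\frac{t^2}2\sum_k\delta_k^2\norm{\phi_k}_{\cH_k}^2 .
\end{equation}
To expand the likelihood term, put $\Delta=\sum_k\Delta_k$, where
\[
\Delta_k(x,\tau;u)=\sqrt{n_k}\,\big(F_k(\tau,u+t\varphi(x))-F_k(\tau,u)\big)=\int_0^t\sum_{l\leq k}h^{k-l}\partial_lF_k(\tau,u+y\varphi(x))\phi_l(x)\,\rd y .
\]
These functions are bounded and Lipschitz in $u$, with the usual restriction to a ball if $K=0$. So $f=\ang{\varepsilon-\Gamma,\Delta}-|\Delta|^2/(2\sqrt N)$ is $C$-Lipschitz, and
\[
\ell(z+t\varphi)-\ell(z)=\G f(z)+\sqrt N\,\E f(z).
\]
On $\bigcap_l\Omega_l$, and also for $z=z^*$, Taylor's theorem gives the pointwise bounds
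\begin{align*}
\Delta_k(z)&=tJ_k\phi+O\big(|v_{\leq k}|+n_k^{-1/2}\big),\\
\sqrt{n_k}\,\big(F_k(z)-F_k(z^*)\big)&=J_k\tilde v+O\big(\sqrt{n_k}\,|v_{\leq k}|^2\big).
\end{align*}
The left side of the second line is also $O(\sqrt{n_k}\,|v_{\leq k}|)$.

By Lemma~\ref{lem:equi}, $\G f(z)=\G f(z^*)+o_\Q(1)$. By the first bound, $\G f(z^*)-tW(\phi)$ is centred with variance $O(1/n_K)$. For the mean, use (F1), both bounds, Lemma~\ref{lem:info} and $\norm{v_{\leq k}}_\mu\lesssim\delta_k$:
\begin{align*}
\sqrt N\,\E f(z)&=-\sum_k\sqrt{n_k}\,\E\ang{F_k(z)-F_k(z^*),\Delta_k(z)}-\tfrac12\norm{\Delta(z)}^2\\
&=-t\ang{\cI\tilde v,\phi}_\mu-\tfrac{t^2}2\ang{\cI\phi,\phi}_\mu+O(\eta_K+\delta_K).
\end{align*}
With \eqref{eq:CM}, this proves that
\begin{equation}\label{eq:LAN}
\log q_t=-tZ(\phi)-\tfrac{t^2}2\sigma^2(\phi)+o_\Q(1).
\end{equation}

Every subsequence has a further subsequence along which $\sigma^2(\phi)$ converges to some $\sigma^2$ and, almost surely, the remainder in \eqref{eq:LAN} tends to zero in posterior probability for all rational $t$. Fix data for which this happens. Since $\int q_{\pm1}\,\rd\Pi^{\cD}=1$, Markov's inequality and \eqref{eq:LAN} show that $Z(\phi)$ is tight under the posteriors. Hence so is $\log q_t$, for each rational $t$. The identity $q_t(z-t\varphi)q_{-t}(z)=1$ gives
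\[
\int_{\{q_t>a\}}q_t\,\rd\Pi^{\cD}=\Pi^{\cD}(q_{-t}<1/a),
\]
so $q_t$ is uniformly integrable. Every weak limit $Z$ of $Z(\phi)$ thus satisfies $\E\exp(-tZ-t^2\sigma^2/2)=1$ for all rational $t$. It follows that $Z\sim\cN(0,\sigma^2)$.
\end{proof}

The last ingredient is the tightness needed for the infinite-dimensional limit.

\begin{proposition}\label{prop:tight}
Suppose that $\mu$ has a bounded Lebesgue density, that $\cH_k=H^\alpha$ for all $k$ with equivalent norms, and that $d/2<r\leq\alpha$. Then the functionals $\phi\mapsto\ang{\cI\tilde v,\phi}_\mu$ and $W$ are bounded in $\Q$-probability in $H^{-r}$.
\end{proposition}

\begin{proof}
It suffices to treat test functions with one nonzero coordinate, say in block $k$. Let $y$ be that coordinate of $\cI\tilde v$. Take a cube with $\cX$ in its interior, and let $(e_j)_{j\geq1}$ be its real trigonometric basis, ordered by frequency. By Sobolev extension, the squared $H^{-r}$ norm of a functional $\lambda$ is at most $C\sum_jj^{-2r/d}\lambda(e_j)^2$. Since $\E W(e_j)^2\leq C$, the claim for $W$ follows.

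By \eqref{eq:Iv} and Parseval's identity, $\sum_{j>m_k}j^{-2r/d}\ang{y,e_j}_\mu^2\lesssim m_k^{1-2r/d}\to0$ on $\bigcap_l\Omega_l$. For $j\leq m_k$, write
\[
\ang{y,e_j}_\mu=Z(e_j)+W(e_j)-\eta_k\ang{z_k,e_j}_{\cH_k}.
\]
Under $\Pi$, the vector $(j^{-\alpha/d}\ang{z_k,e_j}_{\cH_k})_{j\leq m_k}$ is centred Gaussian, and its covariance matrix has norm at most $C/m_k$. A chi-squared tail bound and \eqref{eq:transfer} show that its length is $O_\Q(1)$. The last terms therefore contribute $O_\Q(\eta_k^2m_k^{2(\alpha-r)/d})=O_\Q(m_k^{1-2r/d})$ to the weighted sum of squares.

It remains to bound $V=\sum_{j\leq m_k}j^{-2r/d}Z(e_j)^2$. Let the $\xi_j$ be independent standard normal variables, independent of $(\cD,z)$, and put $\phi^\xi=\sum_{j\leq m_k}j^{-r/d}\xi_je_j$. For $0<a<\min\{1,r-d/2\}$ we have $\E|\phi^\xi(x)-\phi^\xi(x')|^2\lesssim|x-x'|^{2a}$, and the pointwise variances are bounded. So Dudley's inequality gives $\E\norm{\phi^\xi}_\infty\leq C$. Moreover, $\delta_k^2\,\E\norm{\phi^\xi}_{\cH_k}^2\lesssim m_k^{1-2r/d}$.

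Proposition~\ref{prop:normal} holds for every sequence of functions that obeys its bounds, and hence uniformly over such functions. Conditioning on $\xi$ shows that $Z(\phi^\xi)$ is tight. Conditionally on $(\cD,z)$, the law of $Z(\phi^\xi)$ is $\cN(0,V)$. Hence $V$ is tight.
\end{proof}

\subsection{Contraction and Bernstein--von Mises theorems}

We return to the model \eqref{eq:model}, which we consider in two settings.

\paragraph{Setting I (fixed design)}
Assumption~\ref{as:id} holds, $d_o\geq1$, and $T\sim\nu$ for an identifying design $\nu$. Put $n=N$. As in \cite{Lie}, the prior is the law of $\theta=m(N)^{-1/2}w$, where $w$ is a centred Gaussian element of $C(\cX,\R^{d_p})$ whose RKHS $\cH$ embeds continuously in $H^\alpha$. The true CPM satisfies $\theta_0\in\cH$.

\paragraph{Setting II (shrinking windows)}
Assumption~\ref{as:herm} holds, $1\leq d_o<d_p$, and $T$ is given by \eqref{eq:window}, where $h\to0$ and $n=Nh^{2K}\to\infty$. Let $w_0,\dots,w_K$ be independent centred Gaussian fields with RKHS $H^\alpha$, for example Mat\'ern fields. The prior is the law of
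\begin{equation}\label{eq:prior}
\theta=\Xi_h\circ z,\qquad z=\big(m(Nh^{2k})^{-1/2}w_k\big)_{k=0}^K,\qquad\text{conditioned on }z(\cX_N)\subset\Phi_h(\cK).
\end{equation}
One may take $\cX_N=\supp\mu$ or, if the support is unknown, the set of observed covariates. The true CPM satisfies $\theta_0\in H^\alpha$ and $\norm{\theta_0}_\infty<R$.

\medskip
In both settings, $I(p)=\E[D_p\bg(T,p)^\top D_p\bg(T,p)]$ is the Fisher information of one individual. We shall see that it is invertible at $\theta_0(x)$, and that the limit
\[
\Sigma(x)=\lim_{N\to\infty}\frac nN\,I(\theta_0(x))^{-1}
\]
exists uniformly in $x$. Its rank is $d_p$ in Setting I and $d_p-Kd_o\geq1$ in Setting II. For bounded $\psi:\cX\to\R^{d_p}$, define the centring by means of the efficient influence function:
\[
\widehat\Psi_N(\psi)=\ang{\theta_0,\psi}_\mu+\frac1N\sum_{i=1}^N\big\langle\varepsilon^{(i)},D_p\bg(T^{(i)},\theta_0(X^{(i)}))\,I(\theta_0(X^{(i)}))^{-1}\psi(X^{(i)})\big\rangle .
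\]
Put $\mathcal Z_N(\psi)=\sqrt n\,(\ang{\theta,\psi}_\mu-\widehat\Psi_N(\psi))$.

\begin{definition}\label{def:reg}
A bounded measurable function $\psi$ is \emph{$\cH$-regular} if there are uniformly bounded functions $\psi^\epsilon\in\cH$ such that, as $\epsilon\to0$,
\begin{equation}\label{eq:reg}
\norm{\psi-\psi^\epsilon}_\mu+\epsilon\norm{\psi^\epsilon}_{\cH}=o(\epsilon^{d/(2\alpha)}).
\end{equation}
\end{definition}

Every element of $\cH$ is $\cH$-regular. A function in $C^\gamma$ with $\gamma>d/2$ is $H^\alpha$-regular for every $\mu$, as one sees by extending it and smoothly removing frequencies above $\epsilon^{-1/\alpha}$.

\begin{theorem}\label{thm:main}
In Setting I and in Setting II, the following statements hold.
\begin{enumerate}[(i)]
\item There is $M$ such that $\Pi\big(\norm{\theta-\theta_0}_\mu>Mn^{-\alpha/(2\alpha+d)}\mid\cD\big)\to0$ in probability.
\item Let $\psi$ be such that $\Sigma\psi$ is $\cH$-regular in Setting I, or such that $\psi$ is $H^\alpha$-regular in Setting II. Then the posterior law of $\mathcal Z_N(\psi)$ converges weakly, in probability, to $\cN(0,\ang{\Sigma\psi,\psi}_\mu)$. The sampling law of $\sqrt n\,(\widehat\Psi_N(\psi)-\ang{\theta_0,\psi}_\mu)$ has the same limit.
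\item Suppose that $\mu$ has a bounded Lebesgue density. In Setting I, suppose also that $g$ is $C^\infty$ and that $\cH=H^\alpha$. Then, for every $r>d/2$, the posterior law of $\mathcal Z_N$ converges weakly in $H^{-r}$, in probability, to the centred Gaussian measure with covariance $(\psi,\psi')\mapsto\ang{\Sigma\psi,\psi'}_\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Reduction to Section~\ref{sec:tri}.}
In Setting I, take $K=0$, $h=1$, $G=\bg$, $z=\theta$ and $z^*=\theta_0$, and let $\Phi_h$ and $\Xi_h$ be the identity.

In Setting II, take $G$ from Proposition~\ref{prop:tri}, and put $z^*=\Phi_h\circ\theta_0$. By Lemma~\ref{lem:chart}, $z^*$ is bounded in $H^\alpha$. By \eqref{eq:agree}, the data have law $P_{z^*}$, and the likelihood of $\Xi_h\circ z$ in \eqref{eq:model} equals that of $z$ in Section~\ref{sec:tri} whenever $z(\cX_N)\subset\Phi_h(\cK)$. So the posterior of $z$ for the prior \eqref{eq:prior} is the posterior of Section~\ref{sec:tri}, conditioned on this event. We show that the event has $\Q$-probability tending to one. The two posteriors then merge in total variation, and we may work with the unconditioned one.

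On $\bigcap_k\Omega_k$, the function $v$ lies within supremum distance $C\delta_K$ of a fixed ball of $H^\alpha$, and $\norm v_\mu\leq C\delta_K$. That ball is relatively compact in $C(\cX)$, and a continuous function with zero $L^2(\mu)$ norm vanishes on $\supp\mu$. Hence $\sup_{\supp\mu}|v|\to0$, uniformly on these events. By \eqref{eq:bilip}, $z^*(x)$ has distance at least $c(R-\norm{\theta_0}_\infty)$ from the boundary of $\Phi_h(\cK)$. Since $\cX_N\subset\supp\mu$ almost surely, the claim follows.

\emph{Proof of (i).}
The maps $\Xi_h$ are uniformly Lipschitz, so $\norm{\theta-\theta_0}_\mu\lesssim\norm v_\mu\lesssim\delta_K=\delta(n)$ on $\bigcap_k\Omega_k$. Now apply Proposition~\ref{prop:H}.

\emph{Proof of (ii).}
Define matrix-valued functions on $\cX$ by
\[
\mathsf B=D\Phi_h(\theta_0)^{-1}\diag(h^{K-k}),\qquad\mathsf M=\cI^{-1}\mathsf B^\top .
\]
Differentiating \eqref{eq:agree} gives $D_p\bg(T,\theta_0)=h^KJ\mathsf B^{-1}$; in Setting I this is trivial. Hence
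\begin{equation}\label{eq:fisher}
h^{2K}I(\theta_0)^{-1}=\mathsf B\cI^{-1}\mathsf B^\top,\qquad\sqrt n\,\big(\widehat\Psi_N(\psi)-\ang{\theta_0,\psi}_\mu\big)=W(\mathsf M\psi).
\end{equation}
In Setting II, the construction in Proposition~\ref{prop:tri} shows that $\mathsf B(x)$ and $\cI(x)$ are smooth functions of $(h,\theta_0(x))$, up to $h=0$. By Lemma~\ref{lem:info}, so is $\cI(x)^{-1}$. This proves the claims made above about $\Sigma$, and shows that $\mathsf M$ is bounded in $H^\alpha$. In Setting I, $\mathsf M=\Sigma$.

Taylor expansion of $\Xi_h$ gives $\sqrt n\,(\theta-\theta_0)=\mathsf B\tilde v+O(\sqrt n\,|v|^2)$. So, on $\bigcap_k\Omega_k$ and uniformly in $\psi$,
\begin{equation}\label{eq:lin}
\mathcal Z_N(\psi)=\ang{\cI\tilde v,\mathsf M\psi}_\mu-W(\mathsf M\psi)+O(\eta_K\norm\psi_\infty).
\end{equation}
Put $\phi=\mathsf M\psi$. Using Definition~\ref{def:reg}, let $\phi'=(\Sigma\psi)^{\delta_0}$ in Setting I, and let $\phi_k'=(\mathsf M\psi^{\delta_k})_k$ in Setting II. Then $\phi'$ is uniformly bounded, and
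\[
\norm{\phi_k-\phi_k'}_\mu+\delta_k\norm{\phi_k'}_{\cH_k}=o(m_k^{-1/2}).
\]
By \eqref{eq:Iv}, $\ang{\cI\tilde v,\phi-\phi'}_\mu=o_\Q(1)$. Also $W(\phi-\phi')=o_\Q(1)$, since its variance tends to zero. Next,
\[
\Pi\big(|\ang{z_k,\phi_k'}_{\cH_k}|>M'\norm{\phi_k'}_{\cH_k}\big)\leq2e^{-M'^2m_k/2}.
\]
Taking $M'$ large in this bound and using \eqref{eq:transfer}, we obtain $\eta_k\ang{z_k,\phi_k'}_{\cH_k}=O_\Q(\eta_k\norm{\phi_k'}_{\cH_k})=o_\Q(1)$.

Thus $\mathcal Z_N(\psi)=Z(\phi')+o_\Q(1)$. By \eqref{eq:fisher}, $\sigma^2(\phi')=\ang{\cI\phi,\phi}_\mu+o(1)\to\ang{\Sigma\psi,\psi}_\mu$. Proposition~\ref{prop:normal} now gives the first claim. Given the covariates and times, $W(\phi)$ is centred normal, and its conditional variance is $\ang{\cI\phi,\phi}_\mu+o_P(1)$. This gives the second claim.

\emph{Proof of (iii).}
Now $\mathsf M$ is bounded in $H^\alpha$ in both settings, and (ii) applies to every smooth $\psi$. Choose $r'$ with $d/2<r'<\min\{r,\alpha\}$. Multiplication by $\mathsf M$ is uniformly bounded on $H^{r'}$. By \eqref{eq:lin} and Proposition~\ref{prop:tight}, $\mathcal Z_N$ is bounded in $\Q$-probability in $H^{-r'}$, and this space embeds compactly in $H^{-r}$.

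Take an orthonormal basis of $H^r$ that consists of smooth functions. The associated finite-rank projections of $H^{-r}$ converge to the identity uniformly on compact sets. By (ii) and the Cram\'er--Wold device, each projection of $\mathcal Z_N$ has the asserted posterior limit. The conclusion follows.
\end{proof}

\begin{remark}\label{rem:unif}
If $\ang{\Sigma\psi,\psi}_\mu>0$, part (ii) implies that posterior quantile intervals for $\ang{\theta,\psi}_\mu$ have asymptotically exact coverage. Section~\ref{sec:tri} allows $z^*$ to depend on $N$. So part (i) is uniform over $\theta_0$ in a ball of $\cH$ in Setting I. In Setting II it is uniform over any bounded subset of $H^\alpha$ on which $\sup\norm{\theta_0}_\infty<R$.
\end{remark}

\subsection{Optimality}

We first show that the rate in Setting II is the minimax rate, and that the condition $n\to\infty$ is necessary.

\begin{theorem}\label{thm:lower}
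Suppose that Assumption~\ref{as:herm} holds, and that $\mu$ dominates a positive multiple of Lebesgue measure on some cube. For every $R_1>0$ there is $c>0$ with the following property. Let $0\leq h\leq h_0$, and let the times $T_j^{(i)}\in[t_j,t_j+h]$ be chosen by any rule, which may be randomised and may depend on the covariates and on earlier observations. Then every estimator $\hat\theta$ satisfies
\[
\sup_{\norm\theta_{H^\alpha}\leq R_1}P_\theta\Big(\norm{\hat\theta-\theta}_\mu\geq c\,\max\{Nh^{2K},1\}^{-\alpha/(2\alpha+d)}\Big)\geq c .
\]
\end{theorem}

\begin{proof}
Let $e\in\R^{\cJ}$ be the unit vector with index $(1,K)$. For small $|y|$, the curve $p(y)=\cE^{-1}(\cE(0)+ye)$ is smooth and bi-Lipschitz, with $p(0)=0$. Along this curve, the derivatives $\partial_t^kg(t_j,\cdot)$ with $k<K$ are constant. By \eqref{eq:taylor},
\begin{equation}\label{eq:flat}
|g(t,p(y))-g(t,0)|\leq Ch^K|y|\qquad\text{for }t\in[t_j,t_j+h].
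\end{equation}
Put $l=\lceil8\max\{n,1\}^{1/(2\alpha+d)}\rceil$, and divide the cube into $l^d$ congruent cubes. In the $i$-th cube, place a rescaled copy $b_i$ of a fixed nonzero smooth bump function with values in $[0,1]$. For small $\epsilon>0$ and $\omega\in\{0,1\}^{l^d}$, put
\[
\theta^\omega=p\Big(\epsilon l^{-\alpha}\sum_i\omega_ib_i\Big).
\]
The chain rule gives $\norm{\theta^\omega}_{C^k}\leq C_k\epsilon l^{k-\alpha}$ for every integer $k\geq0$. By interpolation, $\norm{\theta^\omega}_{H^\alpha}\leq C\epsilon\leq R_1$.

By the Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsy}, there are at least $2^{l^d/8}$ vectors $\omega$ whose Hamming distances from each other and from $0$ are at least $l^d/8$. The corresponding CPMs, together with the zero CPM, are $c\epsilon l^{-\alpha}$-separated in $L^2(\mu)$. The rule for choosing the times does not depend on $\theta$. So \eqref{eq:flat} and the chain rule for the Kullback--Leibler divergence give
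\[
\mathrm{KL}(P_{\theta^\omega},P_0)\leq CNh^{2K}\epsilon^2l^{-2\alpha}\leq C\epsilon^2l^d .
\]
For small $\epsilon$, Fano's inequality (Appendix~\ref{sec:aux}) completes the proof.
\end{proof}

The priors of Setting I cannot replace \eqref{eq:prior}. They fail in the range $1\ll n\ll m(N)$, where Theorem~\ref{thm:main} gives contraction.

\begin{proposition}\label{prop:fail}
Suppose that Assumption~\ref{as:herm} holds, that $T$ is given by \eqref{eq:window}, and that $Nh^{2K}=o(N^{d/(2\alpha+d)})$. Let $\Pi$ be any prior from Setting I. Then there is a constant CPM $\theta_0$ for which $\Pi(\norm{\theta-\theta_0}_\mu\leq1\mid\cD)\to0$ in probability.
\end{proposition}

\begin{proof}
Consider the closed set $\mathcal F=\{p:\cE(p)_{jk}=\cE(0)_{jk}\text{ whenever }k<K\}$. Its image under $\cE$ is a nonempty, relatively open subset of an affine space of positive dimension. The image is therefore not compact, and $\mathcal F$ is unbounded.

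Let $\theta_0\equiv p\in\mathcal F$. By hypothesis, $h^K=o(\delta(N))$. If $\norm\theta_\infty\leq\delta(N)$ and $N$ is large, then \eqref{eq:taylor} gives
\[
|\bg(T,\theta(X))-\bg(T,p)|\leq C\delta(N)+C(p)h^K\leq2C\delta(N),
\]
where $C$ does not depend on $p$. Let $\ell$ be the log-likelihood ratio relative to $\theta_0$. Apply Lemma~\ref{lem:gauss}(a) with centre zero, followed by Jensen's and Chebyshev's inequalities as in Step 2 of Proposition~\ref{prop:H}. This gives $\int e^\ell\,\rd\Pi\geq e^{-C'm(N)}$ with probability tending to one, where $C'$ does not depend on $p$.

By Lemma~\ref{lem:gauss}(c), there is $M$, also independent of $p$, with $\Pi(\norm\theta_\infty>M)\leq e^{-(C'+1)m(N)}$. Since $e^{\ell(\theta)}$ has mean one, Markov's inequality shows that $\Pi(\norm\theta_\infty>M\mid\cD)\to0$. It remains to choose $p\in\mathcal F$ with $|p|>M+1$.
\end{proof}

Finally, the exponent in \eqref{eq:reg} cannot be lowered. In particular, the BvM theorem does not hold for all bounded $\psi$, however smooth the prior is.

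\begin{proposition}\label{prop:psi}
Let $0<\gamma<d/2$. There is an instance of Setting I, with a scalar linear equation and $d_o=d_p=2$ fixed times, and a continuous function $\psi$, such that $\Sigma\psi$ satisfies \eqref{eq:reg} with right side $O(\epsilon^{\gamma/\alpha})$, but $\mathcal Z_N(\psi)\to-\infty$ in $\Q$-probability.
\end{proposition}

\begin{proof}
Take $\dot s=-e^{p_2}s$, $s(0)=\exp(p_1+e^{p_2})$ and $T=(0,2)$. Then $g(t,p)=p_1-(t-1)e^{p_2}$ and $I(p)=\diag(2,2e^{2p_2})$. Let $\mu$ be uniform on $[0,1]^d\subset\cX$, and put $e_j(x)=\sqrt2\cos(\pi jx_1)$. Let the two components of $w$ be independent copies of $\sum_{j\geq1}j^{-\alpha}\xi_je_j$, with independent standard normal $\xi_j$. Write $\delta=\delta(N)$. Let $\theta_0$, $\psi$ and $\phi$ have second component zero, and first components
\[
\sum_{k\geq1}k^{-1}2^{-k\alpha}e_{2^k},\qquad\sum_{k\geq1}2^{-k\gamma}e_{2^k},\qquad\sum_{k\geq1}\frac{2^{-k\gamma}}{2+\delta^24^{k\alpha}}\,e_{2^k},
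\]
respectively. Then $\theta_0\in\cH$. Truncating the series for $\Sigma\psi=\psi/2$ at $2^k\approx\epsilon^{-1/\alpha}$ gives the approximation claim.

The function $\phi$ satisfies the hypotheses of Proposition~\ref{prop:normal}, and $\delta^2\ang{\theta,\phi}_\cH=\ang{\theta,\psi-2\phi}_\mu$. Therefore
\[
Z(\phi)+W(\phi)=\sqrt N\ang{\theta-\theta_0,\psi}_\mu+\sqrt N\ang{\theta_0,\psi-2\phi}_\mu
\]
is tight. The last term is a sum of positive terms. A single term with $2^k\asymp N^{1/(2\alpha+d)}$ is at least $cN^{(d/2-\gamma)/(2\alpha+d)}/\log N$, which diverges. Since $\sqrt N(\widehat\Psi_N(\psi)-\ang{\theta_0,\psi}_\mu)$ is tight, the claim follows.
\end{proof}

\section{Application to two-compartment model}\label{sec:app}

With $p=(\log CL,\log V_1,\log Q,\log V_2)$, the model \eqref{eq:two} becomes
\begin{equation}\label{eq:two2}
\dot s=\begin{bmatrix}-a&b\\ c&-c\end{bmatrix}s,\qquad s(0)=\begin{bmatrix}\kappa e^{-p_2}\\0\end{bmatrix},\qquad
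b=e^{p_3-p_2},\quad c=e^{p_3-p_4},\quad a=b+e^{p_1-p_2}.
\end{equation}
The weight-normalised model of \cite{HWRH}, which is studied in \cite[Section 5]{Lie}, has the same form.

\begin{proposition}
The model \eqref{eq:two2} satisfies Assumption~\ref{as:id}. A time design $\nu$ is identifying if and only if $\#S(\nu)\geq4$. Assumption~\ref{as:herm} holds for $d_o\in\{1,2,3\}$ and every choice of the times $t_j$.
\end{proposition}

\begin{proof}
The off-diagonal entries of the matrix are positive. So $s_1>0$, and the eigenvalues are real, because the discriminant is $(a-c)^2+4bc$. Thus $g$ is smooth, and the model has real order $2$. The derivatives of $s_1$ of orders $0$ to $3$ at $t=0$ are
\[
\kappa e^{-p_2}\,\big(1,\ -a,\ a^2+bc,\ -a^3-2abc-bc^2\big).
\]
From these we recover $p_2$, $a$, $bc$, $c$, $b$ and finally $p$, by smooth operations. The map from $p$ to these four derivatives thus has a smooth left inverse, so it is injective and has injective differential. Variations are analytic on $\R$, so none of them vanishes on an interval. This proves Assumption~\ref{as:id}. The other claims follow from Lemmas~\ref{lem:design} and~\ref{lem:herm}.
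\end{proof}

With age and weight as covariates we have $d=2$, and Theorem~\ref{thm:main} applies for every $\alpha>1$. One sample per patient suffices for the rate $N^{-\alpha/(2\alpha+2)}$ and for the BvM theorem, if patients are assigned at random to four fixed times. For windows, Theorems~\ref{thm:main} and~\ref{thm:lower} give the following table.
\[
\begin{array}{c|c|c}
\text{samples per patient}&\text{minimax rate}&\text{condition for uniform consistency}\\\hline
1&(Nh^6)^{-\alpha/(2\alpha+2)}&hN^{1/6}\to\infty\\
2\text{ or }3&(Nh^2)^{-\alpha/(2\alpha+2)}&hN^{1/2}\to\infty
\end{array}
\]
A second sample improves the rate. A third does not, although it lowers the rank of $\Sigma$ from two to one.

\begin{remark}
The results also cover models outside the class of \cite{Lie}. For Michaelis--Menten elimination, $\dot s=-Vs/(k+s)$ with $p=(\log s(0),\log V,\log k)$, one has
\[
s=e^g,\qquad V=s\dot g^3/\ddot g,\qquad k=-V/\dot g-s .
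\]
Solving the equation backwards then gives $s(0)$. So $(g,\dot g,\ddot g)$ at any one time determines $p$ smoothly. Assumptions~\ref{as:id} and~\ref{as:herm} hold with $d_o=1$, and $n=Nh^4$.

First-order absorption with equal absorption and elimination rates is described by a Jordan block. There $g=p_1+\log t-e^{p_2}t$ on $\cT\subset(0,\infty)$. Both assumptions hold with $d_o=1$, and $n=Nh^2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Bayesian inference of a CPM does not require as many observations per individual as there are parameters, and it does not require a linear or diagonalisable equation. It requires that the observation times, pooled over the population, identify the parameter. When the times lie in $d_o<d_p$ windows of width $h$, the effective sample size is $Nh^{2(\lceil d_p/d_o\rceil-1)}$. Gaussian priors on the orthogonal polynomial coefficients of the log-concentration curve, each scaled to its own effective sample size, attain the minimax rate. They also give asymptotically exact credible intervals for regular linear functionals with nonzero limiting variance.

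We have assumed that the observation times are recorded without error, and that $\alpha$, the law $\rho$ and the bound $R$ are known. As in \cite{Lie}, the covariates determine the parameters exactly. Adaptation to $\alpha$ and the inclusion of individual random effects remain open.

\appendix
\section{Auxiliary results}\label{sec:aux}

We use the following three standard results.

\emph{Tests} (Le Cam and Birg\'e; see \cite[Appendix D]{GV}). There is a universal $c>0$ with the following property. For probability measures $P_0,P_1$ at Hellinger distance $a$, there is an event $B$ with $P_0^{\otimes N}(B)\leq2e^{-cNa^2}$, and with $P'^{\otimes N}(B^c)\leq2e^{-cNa^2}$ for every $P'$ within Hellinger distance $a/2$ of $P_1$.

\emph{Bernstein's inequality} \cite[Section 3.1]{GN}. Let $\zeta_1,\dots,\zeta_N$ be independent and identically distributed, with $\E|\zeta_1|^q\leq q!\,a^2b^q$ for all integers $q\geq2$. Then $|\sum_i(\zeta_i-\E\zeta_i)|\leq Cb(a\sqrt{Ny}+y)$ with probability at least $1-2e^{-y}$, where $C$ is universal.

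\emph{Fano's inequality} \cite[Theorem 2.5]{Tsy}. Let $\theta^0,\dots,\theta^M$, with $M\geq2$, be $2a$-separated, and suppose that $\mathrm{KL}(P_{\theta^j},P_{\theta^0})\leq\frac1{10}\log M$ for all $j$. Then, for every estimator, there is a $j$ such that under $P_{\theta^j}$ its error is at least $a$ with probability at least a universal positive constant.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We drop the index $k$. The unit ball of $H^\alpha$ is covered by $\exp(C\epsilon^{-d/\alpha})$ supremum norm balls of radius $\epsilon$ \cite[Section 3.3]{ET}. The same then holds for the unit ball of $\cH$. Taking $\epsilon=\delta$ gives (b).

By \cite[Theorem 1.2]{LL}, a metric entropy bound $O(\epsilon^{-a})$ with $0<a<2$ for the unit ball of the RKHS implies that $-\log\Pr(\norm w_\infty\leq\epsilon)=O(\epsilon^{-2a/(2-a)})$. Take $a=d/\alpha$ and $\epsilon=\sqrt m\,\delta=\delta^{1-d/(2\alpha)}$. This gives $\Pi(\norm z_\infty\leq\delta)\geq e^{-C_0m}$. The RKHS norm of $z$ is $\sqrt m\,\norm\cdot_\cH$. By the Cameron--Martin formula and symmetry, shifting the ball to $z^*$ reduces its probability by a factor of at most $\exp(m\norm{z^*}_\cH^2/2)$. This proves (a).

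Let $F$ be the standard normal distribution function. Borell's inequality \cite[Section 2.6]{GN} states that the sum of a set of Gaussian measure $y$ and the RKHS ball of radius $a$ has measure at least $F(F^{-1}(y)+a)$. Also $F^{-1}(y)\geq-\sqrt{2\log(1/y)}$. For $M\geq\max\{1,2\sqrt{2C_0}\}$, it follows that
\[
\Pi(z\in MU)\geq F\big((M-\sqrt{2C_0})\sqrt m\big)\geq F(M\sqrt m/2)\geq1-e^{-M^2m/8},
\]
which is (c).
\end{proof}

\end{document}
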